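\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thrm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Order Selection Gives a Doubly Logarithmic\\ Prophet Inequality for Packing Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A decision maker selects a point in a packing polyhedron with $K$ constraints, one coordinate at a time. Fractional values are allowed, and the rewards are nonnegative and independent with known distributions. We show that if the decision maker may choose the order of the coordinates, the optimal prophet inequality has factor $\Theta(1/\log\log K)$. In a prescribed or uniformly random order the factor is $O(\log\log K/\log K)$ in the worst case, so choosing the order reduces the loss exponentially. The guarantee holds in reduced form: every off-line interim allocation becomes implementable on-line after division by $O(\log\log K)$. The matching impossibility holds even for identically distributed rewards and adaptively chosen orders. The method extends to packing semidefinite constraints. For indivisible requests, it shows that every down-closed family with bounded correlation gap admits a constant-factor prophet inequality in a suitably chosen order. We do not claim that the policies run in polynomial time.

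\section{Introduction}

In a sequential selection problem, requests for service are examined one at a time, and each must be answered before the next reward is seen. A prophet inequality compares the best expected reward obtainable in this way with that of a prophet, who sees every reward before answering any request. For a single item and independent rewards, the sharp factor is $1/2$ \citep{ks}.

\citet{bpv} study the version in which service is divisible and a request may draw on several resources. The vector of service levels must lie in a known polyhedron $\{\mathbf q\ge 0: A\mathbf q\le b\}$, where $A$ is nonnegative and has $K$ rows. They start from the prophet's \emph{interim allocation}, which is the expected service level of each request given its own reward. They scale it down and show that the scaled version can be implemented on-line. This gives the factor $1/(K+1)$, and raises the question of how much of the prophet's value can really be kept as the number of resources grows.

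When the order of the requests is prescribed, the answer is of order $\log\log K/\log K$. A routine Chernoff bound in the style of \citet{rt} attains this factor. Tree instances from on-line interval scheduling show that it cannot be improved, even if the order is random (Proposition~\ref{prop:given}).

Often, however, the order is for the decision maker to choose. A seller decides which buyer to approach next, and a scheduler decides which job to examine next. For a single item this freedom changes only the constant, from $1/2$ to about $0.745$. We show that with many resources it changes the order of magnitude, and we determine by how much. For independent nonnegative rewards with known finite distributions, we prove the following.
\begin{itemize}
\item[(i)] For fractional selection under $K$ packing constraints, some order, fixed before any reward is seen, admits an $\Omega(1/\log\log K)$-prophet inequality. The bound does not depend on the number of requests or on the coefficients. Moreover, $K$ can be replaced by the largest number of constraints in which one request appears (Theorem~\ref{thm:main}).
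\item[(ii)] No factor better than $(2+o(1))/\log_2\log_2K$ is possible. This holds even if $A$ is a $0/1$ matrix, the rewards are identically distributed, and each request may be chosen in light of the rewards already seen (Theorem~\ref{thm:lower}).
\item[(iii)] The guarantee in (i) also holds for a packing constraint on $d\times d$ positive semidefinite matrices, with $d$ in place of $K$ (Corollary~\ref{cor:sdp}).
\item[(iv)] For indivisible requests and any down-closed family with correlation gap $\alpha$, some order admits a $\frac{1}{2\alpha(3+\ln\alpha)}$-prophet inequality (Theorem~\ref{thm:gap}). In a prescribed or random order, no positive bound in terms of $\alpha$ alone exists.
\end{itemize}

The double logarithm arises as follows. Normalize each request so that its largest feasible service level is one. Interim allocations below about $1/\log K$ can be served in any order, because the loads they create are concentrated. The remaining ones fall into about $\log\log K$ dyadic classes. We assign a random class to each request, and consider the request only if its realized class is the assigned one.

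This costs a factor $O(\log\log K)$ once, and it achieves two things. First, each request now has a single size and a single value, so the requests can be sorted. Second, the surviving requests reveal very little about the reward profile. Conditioning the prophet's allocation on them gives a \emph{feasible} point that remains comparable to the interim allocation. A potential function argument, in decreasing order of value, then serves the survivors on-line with only a constant loss.

\medskip
\textit{Literature Review.} Order selection goes back to \citet{hill} and underlies the sequential posted pricing of \citet{chms}. For a single item, the optimal factor was recently shown to equal the one for identically distributed rewards \citep{pt,li,singhal}. \citet{yan} derives posted-price guarantees from the correlation gap in settings, such as matroids, where the greedy algorithm certifies that gap. Result (iv) needs no such structure. \citet{oss} prove a $1/2$-prophet inequality for divisible goods with diminishing-returns valuations, which exclude the complementarity between resources present here. \citet{krtv} study packing linear programs in random order, with near-optimal guarantees when capacities are large.

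The closest techniques come from work on arbitrary down-closed families of $n$ indivisible requests, where the losses are polylogarithmic in $n$. \citet{rub} introduced a potential that tracks what the remaining requests can still deliver. \citet{zhang} uses the moment generating function of the prophet's value for binary rewards. \citet{rs} show that large decisions are best made first, and obtain an $O(\log n)$ loss in random order. Lemma~\ref{lem:order} builds on all three ideas. What it adds is a potential whose parameter changes with each request, so that the loss depends neither on $n$ nor on the number of value scales.

Lemma~\ref{lem:sep} is a standard separation argument (compare \citealp{ls}). Lemma~\ref{lem:sample} is a standard entropy argument of the kind used by \citet{raz}. Proposition~\ref{prop:given} adapts the tree constructions of \citet{iw} and \citet{cmt}, and is included only for comparison. We are not aware of an earlier guarantee for $K$ general constraints with a loss of $o(\log K/\log\log K)$.

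\section{Model}\label{sec:model}

There are $n$ requests, indexed by $[n]=\{1,\dots,n\}$. Request $j$ has a nonnegative reward $r_j$ per unit of service, drawn from a known distribution with finite support $R_j$. The rewards are independent, and $\mathbf r$ denotes their profile.

The vector $\mathbf q$ of service levels must lie in a set $P\subseteq[0,1]^n$ that is compact, convex and down-closed. The main case is a {\bf packing polyhedron} $P=\{\mathbf q\ge0:A\mathbf q\le b\}$, where $A\in\mathbb R_+^{K\times n}$ has no zero column and $b>0$. By rescaling the rows, the variables and the rewards, we may assume that
\begin{equation}\label{eq:norm}
b_k=1\quad\forall k\in[K],\qquad\qquad \max_{k\in[K]}a_{kj}=1\quad\forall j\in[n].
\end{equation}

An {\bf off-line allocation} is a map $\mathbf r\mapsto\mathbf w(\mathbf r)\in P$. Its {\bf interim allocation} $\mathbf W$ is given by $W_j(r_j)=\E[w_j(\mathbf r)\mid r_j]$. The prophet's value $Z_{\rm off}$ is the maximum of $\sum_j\E[r_jW_j(r_j)]$ over off-line allocations.

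An on-line policy examines the requests one at a time. On examining $j$, it observes $r_j$ and fixes $q_j$ irrevocably. The final vector must always lie in $P$. A policy has a {\bf chosen order} if it fixes the order, possibly at random, before seeing any reward. It is {\bf adaptive} if the next request may depend on the rewards already seen. Let $Z_{\rm ord}$ and $Z_{\rm ad}$ be the best expected rewards of these two kinds of policy, so that $Z_{\rm ord}\le Z_{\rm ad}\le Z_{\rm off}$. By averaging, $Z_{\rm ord}$ is attained with a deterministic order.

A vector $\mathbf Q=(Q_j(r_j))\ge0$ is {\bf implementable with a chosen order} if some policy with a chosen order has $\E[q_j\mid r_j]\ge Q_j(r_j)$ for all $j$ and all $r_j\in R_j$. A system of {\bf weights} is a collection of functions $\varphi_j:R_j\to\mathbb R_+$. We write $\varphi_j$ and $W_j$ for the random variables $\varphi_j(r_j)$ and $W_j(r_j)$.

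\begin{lemma}\label{lem:sep}
Suppose that for every system of weights, some policy with a chosen order satisfies $\sum_j\E[\varphi_jq_j]\ge\sum_j\E[\varphi_jQ_j(r_j)]$. Then $\mathbf Q$ is implementable with a chosen order.
\end{lemma}
\begin{proof}
For a fixed order, the implementable vectors form a compact, convex and down-closed subset of the nonnegative orthant. Randomizing over the finitely many orders gives the convex hull of these sets, which has the same three properties. If $\mathbf Q$ lies outside the hull, a linear functional with nonnegative coefficients strictly separates it from the hull. Dividing each coefficient by the probability of the corresponding reward gives weights that violate the hypothesis.
\end{proof}

\subsection{Ordering All-or-Nothing Requests}

We first consider an auxiliary problem. Let $\mathcal F\subseteq2^{[n]}$ be a down-closed family containing $\emptyset$. Request $j$ has a known value $v_j>0$ and is {\bf active} with probability $p_j$, independently of the others. Its activity is revealed when it is examined. Only active requests can be accepted, and the accepted set must belong to $\mathcal F$. Write $v(I)=\sum_{j\in I}v_j$, and let
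\[
V_{\rm all}=\sum_{j\in[n]}p_jv_j,\qquad
V_{\rm off}=\E\big[\max\{v(I): I\in\mathcal F,\ \text{all }j\in I\text{ are active}\}\big].
\]

\begin{lemma}\label{lem:order}
For every $\theta\in(0,1]$, there is a policy that examines the requests in decreasing order of value and whose expected value $V_{\rm on}$ satisfies
\begin{equation}\label{eq:order}
V_{\rm off}\le(e-1)\,\theta\,V_{\rm all}+\Big(e-1+\ln\frac1\theta\Big)V_{\rm on}.
\end{equation}
\end{lemma}
\begin{proof}
Relabel the requests so that $v_1\ge\dots\ge v_n$, and put $v_0=v_1$. For $I\in\mathcal F$ with $I\subseteq[j]$, define the random variable
\[
O_j(I)=\max\{v(J): J\subseteq\{j+1,\dots,n\}\text{ is a set of active requests},\ I\cup J\in\mathcal F\}.
\]
For $v>0$, define the number
\[
\Psi_j(I,v)=v\ln\E\big[e^{O_j(I)/v}\big].
\]
By the power mean inequality, $\Psi_j(I,v)$ is nonincreasing in $v$. By Jensen's inequality, it is at least $\E[O_j(I)]$.

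Suppose that $I$ has been accepted when request $j$ is reached. If $I\cup\{j\}\notin\mathcal F$, put $\theta_j=0$. Otherwise put
\[
\theta_j=\frac{\E\big[e^{O_j(I\cup\{j\})/v_j}\big]}{\E\big[e^{O_j(I)/v_j}\big]}.
\]
Since $\mathcal F$ is down-closed, $O_j(I\cup\{j\})\le O_j(I)$, and so $\theta_j\le1$. The policy accepts $j$ if and only if $j$ is active and $\theta_j\ge\theta$. It is feasible because $\theta>0$. As $\theta_j$ depends only on the earlier requests,
\[
V_{\rm on}=\sum_jp_jv_j\Pr[\theta_j\ge\theta].
\]

If $j$ is inactive or $I\cup\{j\}\notin\mathcal F$, then $O_{j-1}(I)=O_j(I)$. Otherwise $O_{j-1}(I)=\max\{O_j(I),\,v_j+O_j(I\cup\{j\})\}$. Using $O_j(I\cup\{j\})\le O_j(I)$ again, in this case
\[
e^{O_{j-1}(I)/v_j}\le e^{O_j(I)/v_j}+(e-1)\,e^{O_j(I\cup\{j\})/v_j}.
\]
The variables $O_j(\cdot)$ are independent of the activity of $j$. Taking expectations and using $\ln(1+x)\le x$, we obtain
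\begin{equation}\label{eq:time}
\Psi_{j-1}(I,v_{j-1})\le\Psi_{j-1}(I,v_j)\le\Psi_j(I,v_j)+(e-1)p_jv_j\theta_j.
\end{equation}
The first inequality is the only place where the order is used. If $j$ is accepted, the definition of $\theta_j$ gives
\begin{equation}\label{eq:accept}
\Psi_j(I\cup\{j\},v_j)=\Psi_j(I,v_j)-v_j\ln(1/\theta_j).
\end{equation}

Let $I_j$ be the accepted set after step $j$, and let $\Phi_j=\Psi_j(I_j,v_j)$. Considering the cases $\theta_j<\theta$ and $\theta_j\ge\theta$ in \eqref{eq:time} and \eqref{eq:accept}, we get
\[
\E[\Phi_{j-1}-\Phi_j]\le p_jv_j\Big((e-1)\theta+\Big(e-1+\ln\frac1\theta\Big)\Pr[\theta_j\ge\theta]\Big).
\]
Since $\Phi_0\ge V_{\rm off}$ and $\Phi_n=0$, summing over $j$ proves \eqref{eq:order}.
\end{proof}

\subsection{Conditioning on a Sparse Sample}

The next lemma says that a sparse sample of the coordinates rarely halves the conditional mean of a bounded function, unless that mean is extremely small.

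\begin{lemma}\label{lem:sample}
Let $\mathbf c$ be a vector of independent, finitely supported random variables, and let $f(\mathbf c)\in[0,1]$ have mean $m>0$. For a positive integer $N$, let $T$ contain each index independently with probability $1/N$, independently of $\mathbf c$. Then $g=\E[f(\mathbf c)\mid T,\mathbf c_T]$ satisfies
\[
\Pr\Big[g<\frac m2\Big]\le\sqrt{\frac{2\ln(1/m)}{N}}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $\mathbf c$, and let $\nu$ have density $f/m$ with respect to $\mu$. Since $f\le1$, the relative entropy satisfies $\KL(\nu\|\mu)\le\ln(1/m)$. We use subscripts for marginals. As $\mu$ is a product measure, every partition $T_1,\dots,T_N$ of the indices satisfies
\[
\KL(\nu\|\mu)-\sum_{i=1}^N\KL(\nu_{T_i}\|\mu_{T_i})=\KL\Big(\nu\,\Big\|\,\bigotimes_{i=1}^N\nu_{T_i}\Big)\ge0.
\]
Place each index independently in a uniformly random part. Each part is then distributed as $T$, so $\E_T[\KL(\nu_T\|\mu_T)]\le\ln(1/m)/N$.

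For fixed $T$, the function $g/m$ is the density of $\nu_T$ with respect to $\mu_T$. Hence $\E[(1-g/m)^+\mid T]$ is the total variation distance between these measures. Pinsker's inequality gives
\[
\Pr[g<m/2\mid T]\le2\,\E[(1-g/m)^+\mid T]\le\sqrt{2\,\KL(\nu_T\|\mu_T)}.
\]
Averaging over $T$ and using the concavity of the square root completes the proof.
\end{proof}

\subsection{Large Interim Allocations}

We now combine the last two lemmas. The result makes no reference to the constraints that describe $P$.

\begin{prop}\label{prop:large}
Let $P\subseteq[0,1]^n$ be compact, convex and down-closed, and let $\mathbf w$ be an off-line allocation with interim allocation $\mathbf W$. For every integer $L\ge1$ and every system of weights, some policy with a chosen order satisfies
\[
\sum_j\E[\varphi_jq_j]\ge\frac{H}{336L},\qquad\text{where}\quad H=\sum_j\E\big[\varphi_jW_j\ind\{W_j>2^{-L}\}\big].
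\]
\end{prop}
\begin{proof}
Define the {\bf class} $c_j\in[L+1]$ of request $j$ as a function of $r_j$ by
\[
c_j=\begin{cases}\ell&\text{if }2^{-\ell}<W_j(r_j)\le2^{-\ell+1}\text{ for some }\ell\in[L],\\ L+1&\text{if }W_j(r_j)\le2^{-L}.\end{cases}
\]
For $\ell\in[L]$, let
\[
p_{j\ell}=\Pr[c_j=\ell],\qquad s_\ell=2^{-\ell-1},\qquad v_{j\ell}=s_\ell\,\E[\varphi_j\mid c_j=\ell],
\]
with $v_{j\ell}=0$ if $p_{j\ell}=0$. Put $N=6L$. Before seeing any reward, the policy draws independent labels $\tau_1,\dots,\tau_n$, each uniform on $[N]$. Let
\[
T=\{j\in[n]:c_j=\tau_j\}.
\]
Given any $\mathbf r$, the set $T$ contains each request independently with probability $1/N$. In particular, $T$ is independent of $\mathbf r$.

\medskip
\textbf{Step 1 (the policy).} Fix the labels $\boldsymbol\tau$. Call $j$ eligible if $\tau_j\le L$ and $v_{j\tau_j}>0$. Ineligible requests receive no service. We form an all-or-nothing problem on the eligible requests. Request $j$ has value $v_{j\tau_j}$ and is active if $j\in T$. Given $\boldsymbol\tau$, these events are independent and have probabilities $p_{j\tau_j}$. With $\mathbf e_j$ denoting the $j$th unit vector, the feasible family is
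\[
\mathcal F_{\boldsymbol\tau}=\Big\{I:\sum_{j\in I}s_{\tau_j}\mathbf e_j\in P\Big\},
\]
which is down-closed. Let $V_{\rm all}(\boldsymbol\tau)$, $V_{\rm off}(\boldsymbol\tau)$ and $V_{\rm on}(\boldsymbol\tau)$ be the quantities in Lemma~\ref{lem:order}, with $\theta=1/8$.

We run the policy of that lemma, setting $q_j=s_{\tau_j}$ if $j$ is accepted and $q_j=0$ otherwise. The order depends only on $\boldsymbol\tau$. Acceptance of $j$ depends on $r_j$ only through the event $c_j=\tau_j$. Therefore
\begin{equation}\label{eq:on}
\sum_j\E[\varphi_jq_j]=\E[V_{\rm on}(\boldsymbol\tau)].
\end{equation}
Since $W_j\le4s_\ell$ whenever $c_j=\ell\le L$, we also have
\begin{equation}\label{eq:all}
\E[V_{\rm all}(\boldsymbol\tau)]=\frac1N\sum_j\sum_{\ell\in[L]}p_{j\ell}v_{j\ell}\ge\frac{H}{4N}.
\end{equation}

\medskip
\textbf{Step 2 (half of the active value fits off-line).} Define
\[
\bar{\mathbf w}=\E[\mathbf w(\mathbf r)\mid T,\mathbf c_T].
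\]
By convexity, $\bar{\mathbf w}$ always lies in $P$. As $P$ is down-closed, the set
\[
I^*=\{j\in T: j\text{ is eligible and }\bar w_j\ge s_{\tau_j}\}
\]
belongs to $\mathcal F_{\boldsymbol\tau}$. It consists of active requests.

Fix $j$ and $\ell\in[L]$ with $p_{j\ell}>0$, and condition on the event $c_j=\tau_j=\ell$. This event is independent of $(T\setminus\{j\},\mathbf c_{-j})$. On it we have
\[
\bar w_j=\E\big[f(\mathbf c_{-j})\mid T\setminus\{j\},\mathbf c_{T\setminus\{j\}}\big],
\quad\text{where}\quad f(\mathbf c_{-j})=\E[w_j(\mathbf r)\mid c_j=\ell,\mathbf c_{-j}].
\]
The function $f$ takes values in $[0,1]$. Its mean is $m=\E[W_j\mid c_j=\ell]>2^{-\ell}$. Thus $m/2>s_\ell$ and $\ln(1/m)\le L\ln2$. By Lemma~\ref{lem:sample},
\[
\Pr[\bar w_j<s_\ell\mid c_j=\tau_j=\ell]\le\sqrt{\frac{2L\ln2}{6L}}<\frac12.
\]
It follows that
\begin{equation}\label{eq:off}
\E[V_{\rm off}(\boldsymbol\tau)]\ge\E\Big[\sum_{j\in I^*}v_{j\tau_j}\Big]\ge\frac12\sum_j\sum_{\ell\in[L]}\frac{p_{j\ell}}{N}\,v_{j\ell}=\frac12\,\E[V_{\rm all}(\boldsymbol\tau)].
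\end{equation}

\medskip
\textbf{Step 3 (conclusion).} Inequality \eqref{eq:order} is linear, so we may average it over $\boldsymbol\tau$. Together with \eqref{eq:off}, it gives
\[
\E[V_{\rm on}(\boldsymbol\tau)]\ge\frac{\frac12-\frac{e-1}{8}}{e-1+\ln8}\,\E[V_{\rm all}(\boldsymbol\tau)]\ge\frac1{14}\,\E[V_{\rm all}(\boldsymbol\tau)].
\]
By \eqref{eq:on} and \eqref{eq:all}, the policy collects at least $H/(56N)=H/(336L)$.
\end{proof}

\section{Applications}

We first determine the optimal factor for packing polyhedra and compare it with what an imposed order allows. We then turn to semidefinite constraints and to indivisible requests.

\subsection{Packing Polyhedra with $K$ Constraints}

Let $\Delta\le K$ be the largest number of nonzero entries in a column of $A$.

\begin{thrm}\label{thm:main}
Consider fractional selection in a packing polyhedron with independent nonnegative rewards, and let $L=\lceil\log_2\log_2(4\Delta)\rceil$. For every off-line allocation with interim allocation $\mathbf W$, the vector $\mathbf W/(342L)$ is implementable with a chosen order. In particular,
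\[
Z_{\rm ord}\ge\frac{Z_{\rm off}}{342\,\lceil\log_2\log_2(4K)\rceil}.
\]
\end{thrm}
\begin{proof}
Assume \eqref{eq:norm} and fix a system of weights. Write $\sum_j\E[\varphi_jW_j]=G+H$, where $H$ is as in Proposition~\ref{prop:large} and
\[
G=\sum_j\E[\varphi_jy_j],\qquad y_j=W_j\ind\{W_j\le2^{-L}\}.
\]
We claim that, in any order, a policy can collect $G/6$. It sets $q_j=y_j/4$ if this keeps all constraints satisfied, and $q_j=0$ otherwise.

Since $a_{kj}y_j\le1$, request $j$ can be refused only if some row $k$ with $a_{kj}>0$ satisfies
\begin{equation}\label{eq:block}
\sum_{i\ne j}a_{ki}y_i>3.
\end{equation}
The variables $X_i=2^La_{ki}y_i$ are independent and lie in $[0,1]$. Their expected sum is at most $2^L$, because $\sum_ia_{ki}\E[W_i]=\E[\sum_ia_{ki}w_i(\mathbf r)]\le1$. By the Chernoff bound, \eqref{eq:block} has probability at most
\[
(e^2/27)^{2^L}\le e^{-2^L}\le\frac1{4\Delta}.
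\]
There are at most $\Delta$ rows to consider, and the events \eqref{eq:block} do not involve $r_j$. Hence $\E[q_j\mid r_j]\ge\frac34\cdot\frac{y_j}{4}\ge\frac{y_j}{6}$, which proves the claim.

The better of this policy and that of Proposition~\ref{prop:large} collects at least
\[
\max\Big\{\frac G6,\frac H{336L}\Big\}\ge\frac{G+H}{6+336L}\ge\frac{G+H}{342L}.
\]
Lemma~\ref{lem:sep} now gives implementability. Taking $\mathbf W$ to be the prophet's optimal interim allocation gives the last statement.
\end{proof}

\subsection{Tightness}\label{sec:lower}

Sorting by value fails if each request is as likely as any other to turn out to be large. The following instance has this feature at every scale. Its constraints ensure that serving many small rewards uses up the room needed for a rare large one.

\begin{thrm}\label{thm:lower}
For every integer $D\ge2$, there is an instance with a $0/1$ matrix, unit capacities and independent, identically distributed rewards such that
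\[
\log_2\log_2K\le D+2\log_2D+4,\qquad Z_{\rm off}\ge D-1,\qquad Z_{\rm ad}\le2+\frac1D.
\]
\end{thrm}
\begin{proof}
Let $\varepsilon=1/D^2$ and $B=8\cdot4^DD^4$. The requests are the $n=B^D$ leaves of a complete $B$-ary tree whose root has depth $0$ and whose leaves have depth $D$. A {\bf binary subtree} at a node $u$ is obtained by starting from $u$ and keeping exactly two children of every kept node that is not a leaf. For each binary subtree at the root, we require that its $2^D$ leaves receive total service at most one. Then $K\le n^{2^D}$. Since $\log_2B\le9D$, we have $\log_2K\le9D^2\,2^D$, which gives the bound on $K$.

Independently, each request has {\bf type} $t\in[D]$ with probability $p_t$, and in that case it has reward $\rho_t$, where
\[
p_t=\frac{\varepsilon B^t}{n},\qquad \rho_t=\frac{2^t}{\varepsilon B^t}.
\]
We have $\sum_tp_t\le2\varepsilon<1$. With the remaining probability, the reward is zero. Note that $p_t\rho_t=2^t/n$, and that the expected number of type-$t$ requests below a node of depth $t$ is $\varepsilon$.

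\medskip
\textbf{Step 1 (the prophet).} Call a request $j$ of type $t$ free if, for each $s\in[t]$, no other request of type $s$ lies below the depth-$s$ ancestor of $j$. Give each free request of type $t$ the service level $2^{-t}$, and mark its ancestor of depth $t$. All other requests receive nothing.

By the definition of freeness, the marked nodes are distinct and none is an ancestor of another. A binary subtree at the root that contains a free request also contains its marked node. In a binary tree, $\sum2^{-\text{depth}}$ over such an antichain is at most one (Kraft's inequality). The allocation is therefore feasible. A request of type $t$ is free with probability at least $1-t\varepsilon\ge1-1/D$. Hence
\[
Z_{\rm off}\ge\Big(1-\frac1D\Big)\sum_{t=1}^Dnp_t\rho_t2^{-t}=D-1.
\]

\medskip
\textbf{Step 2 (one on-line decision).} Fix an adaptive policy. We may assume that it is deterministic and examines every request. At any moment, define the {\bf height} $M(u)$ of a node $u$ of depth $t$ as $2^t$ times the largest total service given so far to the leaves of a binary subtree at $u$. Heights never decrease over time, and feasibility gives $M(u)\le2^t$. The height of a leaf $j$ is $2^Dq_j$. The height of any other node is the average of the two largest heights among its children.

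Suppose the policy is about to examine $j$, and let $u_0,u_1,\dots,u_D=j$ be the path from the root. For $0\le t<D$, let $\sigma_t$ be the largest current height of a child of $u_t$ other than $u_{t+1}$. Define
\[
\beta_D=0,\qquad\beta_t=\frac{\sigma_t+\beta_{t+1}}2\quad(0\le t<D).
\]
If $j$ receives service $x$, then backward induction on $t$ shows that afterwards
\begin{equation}\label{eq:height}
M(u_t)\ge2^tx+\beta_t\qquad\forall t\in\{0,\dots,D\}.
\end{equation}
In particular, $\beta_0\le1$.

For $t\in[D]$, let $x_t$ be the service that $j$ will receive if it has type $t$, and let $M_t$ be the resulting height of $u_t$. Define the {\bf excess} $\eta_{jt}=(M_t-\sigma_{t-1})^+$. These quantities are determined before $r_j$ is seen. By \eqref{eq:height} and the identity $\sigma_{t-1}=2\beta_{t-1}-\beta_t$,
\[
2^tx_t\le\sigma_{t-1}+\eta_{jt}-\beta_t=2(\beta_{t-1}-\beta_t)+\eta_{jt}.
\]
The first terms on the right telescope. Given the past, the expected reward from $j$ is therefore
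\[
\sum_{t=1}^Dp_t\rho_tx_t=\frac1n\sum_{t=1}^D2^tx_t\le\frac2n+\frac1n\sum_{t=1}^D\eta_{jt}.
\]
Given the past, $j$ has type $t$ with probability $p_t$. Summing over the $n$ steps, the expected reward of the policy is at most
\begin{equation}\label{eq:excess}
2+\sum_{t=1}^D\frac1{\varepsilon B^t}\,\E\Big[\sum_{j\text{ of type }t}\eta_{jt}\Big].
\end{equation}

\medskip
\textbf{Step 3 (the excesses are small).} Fix $t\in[D]$ and a node $u$ of depth $t-1$. In each step, at most one child of $u$ changes height. For a child $c$ of $u$, let $\Lambda_c$ be the Lebesgue measure of the set of levels $y\ge0$ such that $c$ is the first child of $u$ whose height exceeds $y$. These sets are disjoint subsets of $[0,2^t]$, so $\sum_c\Lambda_c\le2^t$.

Suppose that a request $j$ below $c$ turns out to have type $t$. Just after it is served, the height of $c$ exceeds every level in $[\sigma_{t-1},M_t)$, while no sibling of $c$ has yet exceeded any of these levels. Hence $\eta_{jt}\le\Lambda_c$. If $N_c$ is the number of type-$t$ requests below $c$, then
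\[
\sum_{j\text{ of type }t\text{ below }u}\eta_{jt}\le\sum_cN_c\Lambda_c\le2^t\max_cN_c.
\]
Each $N_c$ is binomial with mean $\varepsilon$, so $\E[N_c^2]\le2\varepsilon$. Thus $\E[\max_cN_c]\le(\sum_c\E[N_c^2])^{1/2}\le\sqrt{2\varepsilon B}$. There are $B^{t-1}$ choices of $u$, so \eqref{eq:excess} is at most
\[
2+\sum_{t=1}^D2^t\sqrt{\frac2{\varepsilon B}}\le2+\frac{2^{D+1}}{2^{D+1}D}=2+\frac1D.\qedhere
\]
\end{proof}

Repeating a constraint does not change an instance. So for each large $K$ we can apply Theorem~\ref{thm:lower} with $D=(1-o(1))\log_2\log_2K$. Together with Theorem~\ref{thm:main}, this gives the main result.

\begin{Corollary}\label{cor:main}
For fractional selection in packing polyhedra with $K$ constraints and independent nonnegative rewards, the worst-case values of $Z_{\rm ord}/Z_{\rm off}$ and $Z_{\rm ad}/Z_{\rm off}$ both lie between
\[
\frac1{342\,\lceil\log_2\log_2(4K)\rceil}\qquad\text{and}\qquad\frac{2+o(1)}{\log_2\log_2K}.
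\]
\end{Corollary}

\subsection{Prescribed and Random Orders}

Theorem~\ref{thm:main} depends on control of the order. We verify this by adapting the instances of \citet{iw} and \citet{cmt} to fractional selection.

\begin{prop}\label{prop:given}
For every integer $D\ge2$, there is an instance with $K=(2D^2)^D$ constraints and $Z_{\rm off}\ge D/2$ in which the on-line value is at most $5$ in some prescribed order, and at most $6$ in a uniformly random order. This holds even if the order is announced in advance. Hence the worst-case factor in both settings is $O(\log\log K/\log K)$.
\end{prop}
\begin{proof}
Let $\varepsilon=1/(2D)$ and $B=2D^2$, and take a complete $B$-ary tree of depth $D$. Place $m$ requests at each node other than the root, where $m$ is a large multiple of $D$. The total service on each root-to-leaf path must be at most one. A request at depth $t$ is active with probability $\varepsilon/m$. Its reward is $1/(\varepsilon B^t)$ if it is active, and zero otherwise.

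The rewards at each depth have expected sum one, so $Z_{\rm off}\le D$. The prophet can fully serve every active request that has no other active request at its node or at an ancestor. Thus $Z_{\rm off}\ge D(1-D\varepsilon)=D/2$.

Call an order balanced if it can be cut into $D$ consecutive blocks, none containing more than $2m/D$ requests from any one node. Fix a balanced order and a policy. Let $\sigma(u)\in[0,1]$ be the largest current total service on a path from a child of $u$ down to a leaf, with $\sigma(u)=0$ if $u$ is a leaf. If a request at a child $c$ of $u$ receives service $x$, then
\[
x\le\big(\sigma(u)-\sigma(c)\big)+\eta,
\]
where $\sigma$ is evaluated before the step and $\eta$ is the increase in $\sigma(u)$ during the step. For each $u$, the increases sum to at most one. So the terms $\eta$ account for a total reward of at most $\sum_{t=1}^DB^{t-1}/(\varepsilon B^t)=1$.

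The term $\sigma(u)-\sigma(c)$ is nonnegative and is known before the reward is seen. It is at most the value of $\sigma(u)$ at the end of the current block minus the value of $\sigma(c)$ at the start of that block. Let $\bar\sigma_{t,i}\in[0,1]$ be the expected average of $\sigma$ over the nodes of depth $t$ at the end of block $i$, with $\bar\sigma_{t,0}=0$. A request at depth $t$ has expected reward $1/(mB^t)$. Hence these terms account for at most
\[
\frac2D\sum_{t=1}^D\sum_{i=1}^D\big(\bar\sigma_{t-1,i}-\bar\sigma_{t,i-1}\big)\le\frac2D(2D-1)\le4,
\]
because the terms $\bar\sigma_{t,i}$ with $1\le t,i\le D-1$ cancel. So the on-line value in a balanced order is at most $5$.

For fixed $D$, a uniformly random order is balanced with probability tending to one as $m\to\infty$, by Chebyshev's inequality and a union bound. Choose $m$ so that this probability is at least $1-1/D$. Since no order yields more than $Z_{\rm off}\le D$, the random order yields at most $6$.
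\end{proof}

\subsection{Semidefinite Constraints}

Proposition~\ref{prop:large} uses no description of $P$. So Theorem~\ref{thm:main} extends to other convex sets on which small interim allocations concentrate.

\begin{Corollary}\label{cor:sdp}
Let $A_1,\dots,A_n$ be nonzero positive semidefinite $d\times d$ matrices, and let $P=\{\mathbf q\ge0:\sum_jq_jA_j\preceq I_d\}$. For independent nonnegative rewards, Theorem~\ref{thm:main} holds for $P$ with $d$ in place of $\Delta$ and $K$. The order $1/\log\log d$ is best possible.
\end{Corollary}
\begin{proof}
Rescale so that each $A_j$ has operator norm one. Then $P\subseteq[0,1]^n$ is compact, convex and down-closed. In the proof of Theorem~\ref{thm:main}, replace the events \eqref{eq:block} by the single event $\|\sum_{i\ne j}y_iA_i\|>3$.

We use the following case of the matrix Chernoff bound \citep{tropp}. If $X_i$ are independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le1$ and $\|\sum_i\E[X_i]\|\le a$, then $\Pr[\|\sum_iX_i\|\ge3a]\le d(e^2/27)^a$. With $X_i=2^Ly_iA_i$ and $a=2^L$, the event has probability at most $1/4$. The rest of the proof is unchanged. Tightness follows from Corollary~\ref{cor:main}, since diagonal matrices give every packing polyhedron with $d$ constraints.
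\end{proof}

\subsection{Indivisible Requests and the Correlation Gap}

Suppose now that each request must be served fully or not at all, and that the served set must belong to a down-closed family $\mathcal F$. For $\mathbf z\in[0,1]^n$, let $S(\mathbf z)$ contain each $j$ independently with probability $z_j$. The family has {\bf correlation gap} at most $\alpha\ge1$ if
\[
\sum_jz_jv_j\le\alpha\,\E\big[\max\{v(I):I\in\mathcal F,\ I\subseteq S(\mathbf z)\}\big]
\]
for all $\mathbf v\ge0$ and all $\mathbf z$ in the convex hull of the indicator vectors of $\mathcal F$. This is a purely off-line property. It is equivalent to the existence of an off-line contention resolution scheme with balance $1/\alpha$ \citep{cvz}.

\begin{thrm}\label{thm:gap}
If $\mathcal F$ is down-closed with correlation gap at most $\alpha$, and the rewards are independent and nonnegative, then some policy with a chosen order serves a set in $\mathcal F$ and earns at least $\frac1{2\alpha(3+\ln\alpha)}$ of the prophet's value.
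\end{thrm}
\begin{proof}
Let $z_j$ be the probability that the prophet serves $j$. Call $j$ active if $r_j$ lies in the top $z_j$ quantile of its distribution, breaking ties at random. Let $v_j=\E[r_j\mid j\text{ is active}]$, and discard requests with $z_j=0$ or $v_j=0$. Among events of probability $z_j$, the top quantile carries the largest expected reward. Hence $V_{\rm all}=\sum_jz_jv_j$ is at least the prophet's value. The correlation gap gives $V_{\rm off}\ge V_{\rm all}/\alpha$.

Apply Lemma~\ref{lem:order} with $\theta=1/(2(e-1)\alpha)$. The resulting policy uses $r_j$ only through the activity of $j$, so its expected reward is $V_{\rm on}$. By \eqref{eq:order},
\[
\frac{V_{\rm all}}{2\alpha}\le\big(e-1+\ln(2(e-1))+\ln\alpha\big)V_{\rm on}\le(3+\ln\alpha)V_{\rm on}.\qedhere
\]
\end{proof}

This policy is a sequential posted-price mechanism. The order and the prices are fixed in advance, and request $j$ receives an offer exactly when $\theta_j\ge\theta$.

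No such theorem holds in a prescribed or random order. In the instance of Proposition~\ref{prop:given}, let $\mathcal F$ consist of the sets with at most one request on each root-to-leaf path. Given $S(\mathbf z)$, retain each member with probability $1/2$. Then select the retained requests that have no other retained request at their node or at an ancestor. Since $\mathbf z$ sums to at most one on each path, each member of $S(\mathbf z)$ is selected with conditional probability at least $1/4$. So the correlation gap is at most $4$. The prophet's solution in that proposition is integral, and the on-line ratio there tends to zero.

\section{Concluding Remarks}

With divisible service, a known packing matrix and independent rewards, the value of foresight under $K$ constraints is $\Theta(\log\log K)$ in the worst case once the decision maker controls the order. An order fixed in advance attains this, and adaptivity improves the worst-case guarantee by at most a constant factor.

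Two questions remain. We have not optimized the constant in Theorem~\ref{thm:main}, and we do not know the leading constant in Corollary~\ref{cor:main}. Also, the policy of Lemma~\ref{lem:order} evaluates exponential moments of an off-line optimum, and we do not know whether the same guarantee can be reached in polynomial time.

\end{document}
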